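# Fair Allocation with Non-Additive Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under externalities, an agent's utility depends on the whole allocation. If utilities are additive, $n$ agents can always divide $m$ indivisible items so that envy disappears after removing $O(\sqrt n)$ items. We study utilities that need not be additive across items or across bundles. For every fixed $\varepsilon>0$ and $n\le m\le (n!)^{1-\varepsilon}$, we show that the optimal number of removed items is
$$\Theta\big(\min\{m/n,\ \sqrt{(m/n)\log n}\}\big).$$
In this range, a random allocation that ignores all preferences is therefore worst-case optimal up to a constant factor. In particular, removing $(n!)^{1/2-o(1)}$ items can be necessary, even for goods with bounded marginal values when only two agents have externalities. We also prove a factorial lower bound for proportionality with externalities (PROP-E). For three agents with arbitrary utilities, we show that $O(\log m)$ items suffice.

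**Keywords:** Indivisible Items · Envy-freeness · Externalities

## 1 Introduction

We study the division of $m$ indivisible items among $n$ agents who care about what the others receive. Without externalities, the basic existence question has a satisfying answer. For monotone valuations, additive or not, some allocation is envy-free up to one item [13].

Mishra, Padala and Gujar [17] extended such guarantees to *2-D valuations*, where an agent values the items she misses regardless of who gets them. Their transformation to ordinary (1-D) valuations needs no additivity, and they asked how far this approach extends towards general externalities. For *additive* externalities, the optimal guarantee is now known. Connor, Dupré la Tour, Narayan and Schierreich [6] showed that removing $\Theta(\sqrt n)$ items is necessary and sufficient.

Many externalities are not additive. The protection a person gains from other people's vaccines depends on which combination of her contacts is vaccinated. A firm may be unharmed when either of two rivals obtains a licence, yet lose its market when both do. We therefore let utility be an arbitrary function of the allocation, and ask how much fairness can still be guaranteed.

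**Fairness Notions.** Agent $i$ envies agent $j$ if she prefers the allocation in which their bundles are swapped [20]. An allocation is EF$k$ if each such envy can be eliminated by disregarding at most $k$ items [3]. Let $K(n,m)$ be the least $k$ that is achievable in every instance. We also consider PROP-E [17], which asks that each agent get at least her average utility over all her possible swaps.

**Our Approach.** For the lower bound, fix a partition into bundles of similar size, and consider all ways of assigning them to the agents. We build one function, insensitive to any single item, that takes very different values among these assignments *for every such partition*. It comes from $mn$ random likelihood-ratio tests. Some test strongly favours some assignment, but the tests are too few to favour all assignments. We then let one agent benefit from each swap towards a high value of the function, and another from each swap towards a low value. One of the two is always envious.

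For three agents, we find a closed walk through the allocations along which the agents' measures of envy are almost constant. Its existence follows from a Borsuk–Ulam theorem for rotations and reflections of the circle.

**Contributions.** Write $r=\min\{m/n,\sqrt{(m/n)\ln n}\}$.

1. For fixed $\varepsilon>0$ and $n\le m\le(n!)^{1-\varepsilon}$, we prove $K(n,m)=\Theta(r)$ (Theorems 1 and 2, Corollary 1). The upper bound is attained without looking at the utilities.
2. Any guarantee that depends only on $n$ must allow $(n!)^{1/2-o(1)}$ removed items (Corollary 2). The best previous lower bound we know of is the additive bound $\Omega(\sqrt n)$ of [6].
3. For large $n$ and $n^6\le m\le(n!)^{1-\varepsilon}$, PROP-E can fail even after changing $\sqrt m/n^3$ items (Theorem 3).
4. For three agents and any number of items, $K(3,m)=O(\log 2m)$ (Theorem 4).

Our lower bounds use interactions between different agents' bundles. We do not claim them for utilities of the separable form $\sum_j v_{ij}(A_j)$, which [17] calls full externalities.

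### Related Work

*Externalities.* Velez [20] studied swap-based envy in a model with money, and Brânzei, Procaccia and Zhang [5] studied it in cake cutting. Seddighin, Saleh and Ghodsi [19] extended the maximin share. Aziz, Suksompong, Sun and Walsh [3] introduced EF$k$ under externalities and asked for the best achievable $k$. Deligkas, Eiben, Korchemna and Schierreich [9] studied its complexity. The closest work to ours is [6], which answers the question of [3]. The results of [3, 6, 9] concern additive utilities.

*Non-additive valuations.* Without externalities, arbitrary valuations admit envy-freeness up to one item from each of the two bundles when $n$ is a prime power; see [7] and the references there. Hollender, Manurangsi, Meka and Suksompong [12] and Dupré la Tour and Fujii [11] bound the discrepancy of set functions with bounded marginals. For prime-power $n$, the bound of [11] applies to separable utilities whose terms $v_{ij}$ have marginals in $[-1,1]$. It gives envy of value $O(n\sqrt{\log n})$, whatever the number of items. From [11, 12] we borrow the idea of replacing an ordinal preference by the Hamming distance to a suitable set.

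## 2 Preliminaries

Let $N=[n]$ be the agents, with $n\ge2$, and let $M=[m]$ be the items. A *partial allocation* $B=(B_1,\dots,B_n)$ consists of disjoint subsets of $M$. We write $|B|=\sum_j|B_j|$. An *allocation* is a partial allocation with $|B|=m$.

For $S\subseteq M$, let $B-S$ be obtained by removing $S$ from every bundle. For a permutation $\sigma$ of $N$, let $\sigma B$ give the bundle $B_j$ to agent $\sigma(j)$. The *orbit* of $B$ is the set of all $\sigma B$. We write $B^{ij}$ for $B$ with the bundles of $i$ and $j$ swapped, and set $B^{ii}=B$.

The distance $d(B,B')$ counts the items whose owner differs in $B$ and $B'$, where "nobody" counts as an owner. A function $f$ is *$L$-Lipschitz* if $|f(B)-f(B')|\le L\,d(B,B')$. Permutations preserve $d$. Maxima and averages of $L$-Lipschitz functions are $L$-Lipschitz.

**Utilities.** Each agent $i$ has an arbitrary real-valued utility $u_i$ on partial allocations. A *marginal* of $u_i$ is its change when one unallocated item is given to some agent. We call $u_i$ *tame* if this change lies in $[\frac12,1]$ when the recipient is $i$, and in $[0,\frac12]$ otherwise. Under a tame utility, all items are goods, externalities are nonnegative, and the agent weakly prefers to receive each item herself.

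**Important Definitions.** Below, $k\ge0$ is a real number.

**Definition 1 (EF$k$ [3]).** An allocation $A$ is EF$k$ if for all $i\ne j$ there is $S\subseteq M$ with $|S|\le k$ and
$$u_i(A-S)\ \ge\ u_i\big((A-S)^{ij}\big).$$
We let $K(n,m)$ be the least $k$ such that every instance with $n$ agents and $m$ items has an EF$k$ allocation.

**Definition 2 (PROP$k$-E).** Put $P_iu(B)=\frac1n\sum_{j\in N}u(B^{ij})$. An allocation $A$ is PROP$k$-E if for each $i$ there is a partial allocation $B$ with $d(A,B)\le k$ and $u_i(B)\ge P_iu_i(A)$.

The case $k=0$ is PROP-E [17]. The case $k=1$ permits every change allowed in PROP1-E.

## 3 Envy in a Random Allocation

Let $q=\lceil m/n\rceil$. Add dummy items, ignored by all utilities, until there are $nq$ items, and split them into $q$ blocks of size $n$. The *random block allocation* distributes each block by an independent, uniformly random bijection to the agents.

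We use McDiarmid's inequality [15]. It states that if $g$ is a function of $q$ independent variables, and changing one variable changes $g$ by at most $2$, then $\Pr[g\ge\mathbb Eg+\lambda]\le e^{-\lambda^2/(2q)}$ for $\lambda\ge0$.

**Theorem 1.** *For arbitrary utilities, the random block allocation is EF$k$ with probability at least $1-n(n-1)e^{-k^2/(8q)}$. Moreover,*
$$K(n,m)\le\min\{2q,\ 4\sqrt{q\ln n}\}.$$

*Proof.* Fix $i\ne j$ and condition on the bundles of all other agents. Two items remain in each block. The allocation $A(x)$ is then determined by a uniform vector $x\in\{\pm1\}^q$, and $A(-x)=A(x)^{ij}$. Let $F$ be the set of $x$ for which the pair $(i,j)$ violates EF$k$. We may assume $F\ne\emptyset$.

Suppose $x,x'\in F$ and $x$ differs from $-x'$ in at most $k/2$ coordinates. Let $S$ consist of the two remaining items in each of those blocks, and put $B=A(x)-S$. Then $B^{ij}=A(x')-S$. Since $x\in F$, we have $u_i(B)<u_i(B^{ij})$. Since $x'\in F$, we have the reverse strict inequality. This is impossible, so $F$ and $-F$ are at Hamming distance more than $k/2$.

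The function $g(x)=\operatorname{dist}(x,-F)-\operatorname{dist}(x,F)$ is odd, so it has mean zero. It exceeds $k/2$ on $F$, and one coordinate changes it by at most $2$. Hence $\Pr[F]\le e^{-k^2/(8q)}$, and a union bound proves the first claim.

The stated probability is positive for $k=4\sqrt{q\ln n}$. Finally, removing both bundles always eliminates envy and takes at most $2q$ items. ∎

## 4 Non-existence of EF$k$

We now prove a matching lower bound. Throughout Sections 4 and 5, fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large in terms of $\varepsilon$ alone, and assume
$$10^4\varepsilon^{-2}\,n\ \le\ m\ \le\ (n!)^{1-\varepsilon}.\tag{1}$$
Put
$$s=\frac mn,\qquad r=\min\{s,\sqrt{s\ln n}\},\qquad \gamma=\frac{\varepsilon}{10},\qquad \delta=\frac{\gamma r}{100}.$$
Let $R=\{3,\dots,n\}$, and let $\Gamma$ be the group of permutations of $R$.

A bundle is *regular* if its size lies in $[(1-\gamma)s,(1+\gamma)s]$. An allocation is *balanced* if at most $\gamma n/2$ of its bundles are not regular. Permuting the bundles preserves balancedness.

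### 4.1 A Function That Varies on Every Balanced Orbit

Set
$$\ell=\min\{s/5,\ (1-3\gamma)\ln n\}.$$
By (1), and since $n$ is large, $\ell\ge20/\gamma^2$.

Let $\kappa(\beta)=\beta\tanh\beta-\ln\cosh\beta$. On $[0,1]$ we have $\kappa'(\beta)=\beta/\cosh^2\beta\ge2\beta/5$, so $\kappa(\beta)\ge\beta^2/5$. We can therefore choose $\beta\in(0,1]$ with
$$s\,\kappa(\beta)=\ell,\qquad\text{and then}\qquad s\beta^2\le5\ell.\tag{2}$$

Fix $R'\subseteq R$ with $|R'|=\lfloor(1-2\gamma)n\rfloor$. A *test* is a sign matrix $\xi\in\{\pm1\}^{M\times R'}$. For a partial allocation $B$, define
$$L_\xi(B)=\prod_{a\in R'}\ \prod_{t\in B_a}\frac{e^{\beta\xi(t,a)}}{\cosh\beta},\qquad
\rho_\xi(B)=\frac{L_\xi(B)}{\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}L_\xi(\sigma B)}.$$

We will use two properties of $\rho_\xi$.

* The average of $\rho_\xi(\sigma B)$ over $\sigma\in\Gamma$ equals $1$.
* The function $\ln\rho_\xi$ is $4\beta$-Lipschitz. Indeed, an item contributes $0$ or $\pm\beta-\ln\cosh\beta$ to $\ln L_\xi$, and these three numbers lie in an interval of length $2\beta$. So one item changes the numerator and the denominator by a factor of at most $e^{2\beta}$ each.

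**Lemma 1.** *Let $A$ be balanced and let $\xi$ be a uniformly random test. With probability at least $1/2$,*
$$\max_{\sigma\in\Gamma}\ \ln\rho_\xi(\sigma A)\ \ge\ (1-5\gamma)n\ell.$$

*Proof.* For $j\in R$ and $a\in R'$, put
$$W_{ja}=\sum_{t\in A_j}\big(\beta\xi(t,a)-\ln\cosh\beta\big).$$
These variables are independent, and $\mathbb E\,e^{W_{ja}}=1$. Also $\ln L_\xi(\sigma A)=\sum_{a\in R'}W_{\sigma^{-1}(a),a}$.

We first bound an upper tail by the standard exponential change of measure. Let $A_j$ be regular, write $W=W_{ja}$, and let $Q$ be the probability measure with density $e^W$. Under $Q$, the signs occurring in $W$ are independent with mean $\tanh\beta$. By (2),
$$\mathbb E_QW=|A_j|\,\kappa(\beta)\in[(1-\gamma)\ell,(1+\gamma)\ell],\qquad \operatorname{Var}_QW\le|A_j|\beta^2\le10\ell.$$
Chebyshev's inequality gives $Q[\,|W-\ell|\le2\gamma\ell\,]\ge1-10/(\gamma^2\ell)\ge1/2$. Returning to the uniform measure,
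$$\Pr[W\ge(1-2\gamma)\ell]\ \ge\ \tfrac12e^{-(1+2\gamma)\ell}\ \ge\ \tfrac12n^{\gamma-1}.\tag{3}$$

The agents in $R$ hold at least $n-\gamma n/2-2\ge(1-\gamma)n$ regular bundles. Go through $a\in R'$ in order. Give $a$ one of these bundles $A_j$ that is still unused and satisfies $W_{ja}\ge(1-2\gamma)\ell$.

At every step at least $\gamma n$ of these bundles are unused, and column $a$ of $\xi$ is independent of the earlier choices. By (3), the probability that some step fails is at most $n\exp(-\gamma n^\gamma/2)\le1/4$. If no step fails, extend the assignment to some $\sigma\in\Gamma$. Then
$$\ln L_\xi(\sigma A)\ \ge\ |R'|(1-2\gamma)\ell\ \ge\ \big((1-4\gamma)n-1\big)\ell.$$

The denominator of $\rho_\xi(\sigma A)$ does not depend on $\sigma$ and has expectation $1$. By Markov's inequality, it is at most $4$ with probability at least $3/4$. Both events hold with probability at least $1/2$. The claim follows because $\gamma n\ell\ge\ell+\ln4$. ∎

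**Lemma 2.** *There is a $1$-Lipschitz function $f$ on partial allocations such that every balanced allocation $A$ satisfies*
$$\max_{\sigma\in\Gamma}f(\sigma A)-\min_{\sigma\in\Gamma}f(\sigma A)\ \ge\ 5n\delta.$$

*Proof.* Draw $mn$ independent tests. There are $n^m$ allocations, and $n^m2^{-mn}<1$. Hence there is a set $\Xi$ of at most $mn$ tests such that, for every balanced $A$, some $\xi\in\Xi$ satisfies the inequality of Lemma 1. Define
$$f(B)=\frac1{4\beta}\max_{\xi\in\Xi}\ \ln\rho_\xi(B).$$
This function is $1$-Lipschitz. For balanced $A$,
$$\max_{\sigma\in\Gamma} f(\sigma A)\ge\frac{(1-5\gamma)n\ell}{4\beta}.$$
On the other hand, the average of $\sum_{\xi\in\Xi}\rho_\xi(\sigma A)$ over $\sigma\in\Gamma$ is $|\Xi|\le mn$. So for some $\sigma$ every term is at most $mn$, which gives
$$\min_{\sigma\in\Gamma} f(\sigma A)\le\frac{\ln(mn)}{4\beta}.$$

We claim that $\ln(mn)\le(1-6\gamma)n\ell$.

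* If $\ell=(1-3\gamma)\ln n$, then (1) gives
$$\ln(mn)\le(1-10\gamma)n\ln n+\ln n\le(1-9\gamma)n\ln n\le(1-6\gamma)n\ell.$$
* If $\ell=s/5$, then $s\le5\ln n$. Thus $\ln(mn)=O(\ln n)$, and the claim holds for large $n$.

The maximum and minimum therefore differ by at least $\gamma n\ell/(4\beta)$. By (2) and the inequality $s\ell\ge r^2/5$, we have $\ell/\beta\ge\sqrt{s\ell/5}\ge r/5$. So the difference is at least $\gamma nr/20=5n\delta$. ∎

### 4.2 From Variation to Envy

Lemma 2 says that $f$ varies somewhere on each balanced orbit. We next turn this into a profitable swap at every point of the orbit.

**Lemma 3.** *There are $1$-Lipschitz functions $g_1,g_2$ on partial allocations with the following property. For every balanced allocation $A$, there are $i\in\{1,2\}$ and $j\in R$ with*
$$g_i(A^{ij})\ge g_i(A)+\delta.$$

*Proof.* For $i\in\{1,2\}$, let $\Gamma_i$ be the group of permutations of $R\cup\{i\}$. For $\sigma\in\Gamma_i$, let $|\sigma|_i$ be the least number of transpositions $(i\ j)$, $j\in R$, whose product is $\sigma$. A cycle of length $b$ inside $R$ is a product of $b+1$ such transpositions. Hence $|\sigma|_i\le2n$ for all $\sigma\in\Gamma$.

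Put $f_1=f$ and $f_2=-f$. As in McShane's extension formula [16], define
$$g_i(B)=\max_{\sigma\in\Gamma_i}\big(f_i(\sigma B)-\delta|\sigma|_i\big).$$
These functions are $1$-Lipschitz. For balanced $A$, Lemma 2 gives
$$g_1(A)+g_2(A)\ \ge\ 5n\delta-4n\delta\ >\ 0\ =\ f_1(A)+f_2(A).$$
Thus $g_i(A)>f_i(A)$ for some $i$, and a permutation $\sigma$ attaining $g_i(A)$ is not the identity. Write $\sigma=\sigma'\circ(i\ j)$ with $j\in R$ and $|\sigma'|_i=|\sigma|_i-1$. Since $\sigma'A^{ij}=\sigma A$,
$$g_i(A^{ij})\ \ge\ f_i(\sigma A)-\delta(|\sigma|_i-1)\ =\ g_i(A)+\delta.\qquad∎$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$, let $n\ge n_0(\varepsilon)$, and let $m$ satisfy (1). There is an instance with tame utilities that has no EF$k$ allocation for any*
$$k<\frac{\varepsilon}{6000}\,\min\Big\{\frac mn,\ \sqrt{\frac mn\ln n}\Big\}.$$
*In this instance, all agents but two simply count their own items.*

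*Proof.* Define
$$u_i(B)=\tfrac14\big(2|B_i|+|B|+g_i(B)\big)\quad(i=1,2),\qquad u_j(B)=|B_j|\quad(j\in R).$$
These utilities are tame because $g_1$ and $g_2$ are $1$-Lipschitz. The bound on $k$ says that $k<\delta/6$. Suppose $A$ is EF$k$.

The conditions for the agents in $R$ give
$$|A_j|\ge|A_l|-k\qquad\text{for all }j\in R,\ l\in N.\tag{4}$$
Some bundle has at least $s$ items, and some bundle held in $R$ has at most $m/(n-2)$ items. So (4) gives $s-k\le|A_j|\le m/(n-2)+k$ for all $j\in R$. Since $k\le\gamma s/600$ and $n$ is large, all these bundles are regular. Hence $A$ is balanced.

Take $i$ and $j$ from Lemma 3. Let $S$ be any set of at most $k$ items, and put $B=A-S$. By (4), $|B_j|-|B_i|\ge-2k$. By the Lipschitz property, $g_i(B^{ij})-g_i(B)\ge\delta-2k$. Therefore
$$4\big(u_i(B^{ij})-u_i(B)\big)\ \ge\ \delta-6k\ >\ 0.$$
No choice of $S$ eliminates the envy of $i$ towards $j$, a contradiction. ∎

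Theorems 1 and 2 together give our main result.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, whenever $2\le n\le m\le(n!)^{1-\varepsilon}$,*
$$c_\varepsilon\, r\ \le\ K(n,m)\ \le\ 6r,\qquad\text{where } r=\min\Big\{\frac mn,\sqrt{\frac mn\ln n}\Big\}.$$

*Proof.* The upper bound follows from Theorem 1 and $q\le2m/n$. Theorem 2 gives the lower bound unless $n<n_0(\varepsilon)$ or $m/n<10^4\varepsilon^{-2}$. In those cases $r$ is bounded in terms of $\varepsilon$. It then suffices that $K(n,m)\ge1$, as shown by an instance with a single valuable item and no externalities. ∎

Taking $m=\lfloor(n!)^{1-\varepsilon}\rfloor$ in Theorem 2 and letting $\varepsilon$ tend to $0$ slowly gives the following.

**Corollary 2.** *There are tame instances with $n$ agents, only two of whom have externalities, in which every EF$k$ allocation has $k\ge(n!)^{1/2-o(1)}$.*

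**Remark 1.** Two agents with externalities are needed. Suppose that only one has them, and the others have additive valuations for goods. There is a partition into $n$ bundles that all those others regard as equal up to $O(\sqrt n)$ goods [14]. Letting the remaining agent assign the bundles gives an EF$k$ allocation with $k=O(\sqrt n)$.

**Remark 2.** Diminishing marginal values do not help. Adding a function of $|B|$ to a utility changes no comparison in Definition 1. Adding $\sum_{b=0}^{|B|-1}(m-b)$ to $u_1$ and $u_2$ makes their marginals nonincreasing as the partial allocation grows, although no longer bounded by $1$.

## 5 Proportionality with Non-Additive Externalities

PROP-E only asks an agent to be content on average over her swaps. We show that this weaker requirement also has a factorial lower bound.

For a function $h$ on partial allocations, let $\mathsf Eh(B)=\frac1{n!}\sum_\sigma h(\sigma B)$ be its orbit average.

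**Lemma 4.** *There are $8$-Lipschitz functions $h_1,\dots,h_5$ with $\mathsf Eh_i=0$ such that $\max_ih_i(A)\ge\delta/(3n)$ for every balanced allocation $A$.*

*Proof.* Take $g_1,g_2$ from Lemma 3. Put $\bar g_i=g_i-\mathsf Eg_i$ and $\varphi=|\bar g_1|+|\bar g_2|$. For balanced $A$, Lemma 3 implies
$$\delta\ \le\ \sum_{i=1}^2\Big(|\bar g_i(A)|+\sum_{j\in R}|\bar g_i(A^{ij})|\Big).$$
Averaging over the orbit of $A$ gives $\mathsf E\varphi(A)\ge\delta/n$.

Let $h_1,\dots,h_5$ be $\bar g_1,\,-\bar g_1,\,\bar g_2,\,-\bar g_2$ and $\mathsf E\varphi-\varphi$. Each is $8$-Lipschitz with orbit average zero. The three numbers $|\bar g_1(A)|$, $|\bar g_2(A)|$ and $h_5(A)$ sum to $\mathsf E\varphi(A)$, so one of them is at least $\delta/(3n)$. ∎

Fix an agent $i$. Let $\mu_t$ be the law of a product of $t$ independent transpositions $(i\ j)$, with $j$ uniform in $N$. This shuffle has total variation mixing time $O(n\ln n)$ [18]. The distance from uniform decays geometrically in multiples of the mixing time, so
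$$\Lambda:=8\sum_{t\ge0}\sum_\sigma\Big|\mu_t(\sigma)-\frac1{n!}\Big|=O(n\ln n).$$
By symmetry, $\Lambda$ does not depend on $i$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, $n\ge n_1(\varepsilon)$ and $n^6\le m\le(n!)^{1-\varepsilon}$. There is an instance with all marginals in $[0,1]$ that has no PROP$k$-E allocation for $k\le\sqrt m/n^3$. At most five of its agents have externalities.*

*Proof.* For $i\le5$, put $w_i=-\sum_{t\ge0}P_i^th_i$. Since $\mathsf Eh_i=0$,
$$P_i^th_i(B)=\sum_\sigma\Big(\mu_t(\sigma)-\frac1{n!}\Big)h_i(\sigma B).$$
Thus the series converges, $w_i$ is $\Lambda$-Lipschitz, and $P_iw_i-w_i=h_i$. Define
$$u_i(B)=\tfrac12\big(|B|+w_i(B)/\Lambda\big)\quad(i\le5),\qquad u_j(B)=|B_j|\quad(j>5).$$
All these utilities are $1$-Lipschitz with marginals in $[0,1]$. If $A$ is PROP$k$-E, it follows that
$$P_iu_i(A)-u_i(A)\le k\qquad\text{for all }i\in N.\tag{5}$$

For $j>5$, (5) says $|A_j|\ge s-k$. So at most five bundles are too small to be regular. The total shortfall of the bundle sizes below $s$ is at most $5s+nk\le6s$, and it equals their total excess above $s$. So at most $6/\gamma$ bundles are too large to be regular. Hence $A$ is balanced.

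By Lemma 4, some $i\le5$ has
$$P_iu_i(A)-u_i(A)=\frac{h_i(A)}{2\Lambda}\ \ge\ \frac{\delta}{6n\Lambda}=\Omega\Big(\frac{\varepsilon\sqrt m}{n^{5/2}\sqrt{\ln n}}\Big).$$
For large $n$ this exceeds $\sqrt m/n^3$, contradicting (5). ∎

## 6 Envy-freeness for Three Agents

The lower bound needs more permutations than items. We now show that for three agents and many items, one can do far better than the bound $O(\sqrt m)$ of Theorem 1.

Identify the agents with $\mathbb Z_3$ and allocations with vectors $x\in\mathbb Z_3^M$. The six permutations act by $x\mapsto\pm x+c$ with $c\in\mathbb Z_3$. Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $\nu(j)$ be the largest power of $2$ dividing $j$.

The following Borsuk–Ulam statement is proved in Appendix A.

**Lemma 5.** *Let $j_1,\dots,j_L$ be positive integers, let $D>\sum_l\nu(j_l)$, and let $\mathbb S$ be the unit sphere of $\mathbb C^D$. Suppose $\phi_1,\dots,\phi_L:\mathbb S\to\mathbb C$ and $\psi:\mathbb S\to\mathbb R^2$ are continuous and satisfy, for all $|\lambda|=1$,*
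$$\phi_l(\lambda z)=\lambda^{j_l}\phi_l(z),\quad \phi_l(\bar z)=\overline{\phi_l(z)},\quad \psi(\lambda z)=\psi(z),\quad \psi(\bar z)=-\psi(z).$$
*Then $\phi_1,\dots,\phi_L$ and $\psi$ have a common zero.*

We apply it to a family of closed walks through the allocations.

**Lemma 6.** *For every $D\ge1$ there are step functions $y_z:\mathbb R/\mathbb Z\to\mathbb Z_3^M$, indexed by $z\in\mathbb S$, with the following properties.*

1. *Around the circle, items change owner at most $6(D+m)$ times in total.*
2. *For each $z$ and $\alpha$, and all but finitely many $\theta$,*
$$y_z(\theta+\tfrac13)=y_z(\theta)+1,\qquad y_{e(\alpha)z}(\theta)=y_z(\theta+\alpha),\qquad y_{\bar z}(\theta)=-y_z(-\theta).$$
3. *For each $z$ and all but finitely many $\theta$, the map $z'\mapsto y_{z'}(\theta)$ is constant near $z$.*

*Proof.* Cut $[0,m]$ into consecutive intervals $I_1,\dots,I_D$ of lengths $m|z_1|^2,\dots,m|z_D|^2$. For an item $t$, put
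$$a_{tl}=z_l\cdot\operatorname{length}\big(I_l\cap[t-1,t]\big).$$
This is continuous in $z$. Let $d_t$ be the number of indices $l$ with $a_{tl}\ne0$. Then $d_t\ge1$ and $\sum_td_t\le D+m$.

At time $\theta$, take the pair $(l,c)\in[D]\times\mathbb Z_3$ that maximizes the score
$$\operatorname{Re}\big(a_{tl}\,e(\theta-c/3)\big)+l\,|a_{tl}|,$$
and give item $t$ to agent $c$.

The maximum is positive, so only the $3d_t$ scores with $a_{tl}\ne0$ matter. These are distinct trigonometric polynomials of degree one. Indeed, equality of amplitudes and constant terms forces the same $l$, and equality of phases then forces the same $c$. So any two of them agree at no more than two points, and the maximizer is unique for all but finitely many $\theta$. We ignore these exceptional times. Continuity of the scores gives property 3.

The upper envelope of $p$ continuous functions on an interval, any two of which agree at most twice, has at most $2p-1$ pieces [8]. So item $t$ changes owner at most $6d_t$ times, which gives property 1. Property 2 follows by substitution in the scores. ∎

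**Lemma 7.** *There is an absolute constant $C$ such that the following holds with $\Delta=C\ln(2m)$. For any $1$-Lipschitz $h_1,h_2,h_3:\mathbb Z_3^M\to\mathbb R$, there are an allocation $x$ and numbers $a_i\le b_i$ $(i=1,2,3)$ with*
$$|h_i(x+c)-a_i|\le\Delta,\qquad|h_i(-x-c)-b_i|\le\Delta\qquad\text{for all }i\text{ and all }c\in\mathbb Z_3.$$

*Proof.* Put $D=1+6\sum_{j=1}^m\nu(j)$. Each power of two contributes at most $m$ to the sum, so $D\le1+6m(1+\log_2m)$.

For $z\in\mathbb S$, let $p_i(\theta)=h_i(y_z(\theta))$ and $q_i(\theta)=h_i(-y_z(\theta))$. Consider the Fourier coefficients $\hat p_i(j)=\int_0^1p_i(\theta)e(-j\theta)\,d\theta$, and likewise $\hat q_i(j)$. They are continuous in $z$, by property 3 and dominated convergence.

By property 2, replacing $z$ by $\lambda z$ multiplies both coefficients by $\lambda^j$. Replacing $z$ by $\bar z$ sends $(\hat p_i(j),\hat q_i(j))$ to $\big(\overline{\hat q_i(j)},\overline{\hat p_i(j)}\big)$. Write $a_i=\hat p_i(0)$, $b_i=\hat q_i(0)$ and $\omega_i=a_i-b_i$. Lemma 5 then applies to the $6m$ functions
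$$\hat p_i(j)+\hat q_i(j),\qquad\sqrt{-1}\,\big(\hat p_i(j)-\hat q_i(j)\big)\qquad(i\le3,\ 1\le j\le m),$$
together with $\psi=(\omega_1-\omega_2,\ \omega_2-\omega_3)$. Fix a common zero $z$. Then $\omega_1=\omega_2=\omega_3$, and the coefficients of $p_i$ and $q_i$ vanish for $1\le|j|\le m$.

We use the Jackson kernel [10, Ch. 7]. This is a nonnegative trigonometric polynomial $J$ of degree at most $m$ with $\int J=1$ and $\int_{-1/2}^{1/2}|\alpha|J(\alpha)\,d\alpha=O(1/m)$. The convolution $p_i*J$ is the constant $a_i$. By property 1, $p_i$ has total variation at most $V=6(D+m)$. Hence
$$\|p_i-a_i\|_1\le\int_{-1/2}^{1/2} J(\alpha)\,\|p_i-p_i(\cdot-\alpha)\|_1\,d\alpha\le V\int_{-1/2}^{1/2}|\alpha|J(\alpha)\,d\alpha=O(\ln2m).$$
The same bound holds for $\|q_i-b_i\|_1$.

By averaging, there is a non-exceptional $\theta$ at which the eighteen numbers $|p_i(\theta+c/3)-a_i|$ and $|q_i(\theta+c/3)-b_i|$ sum to $O(\ln2m)$. Take $x=y_z(\theta)$, so that $y_z(\theta+c/3)=x+c$. If the common value of the $\omega_i$ is positive, replace $x$ by $-x$ and exchange each $a_i$ with $b_i$. ∎

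**Theorem 4.** *Every instance with three agents, $m$ items and arbitrary utilities has an EF$k$ allocation with $k=O(\log 2m)$.*

*Proof.* Let $k=18\Delta$. Let $F_i$ be the set of allocations at which agent $i$ violates EF$k$ towards some agent. Put
$$h_i(x)=\max\{0,\ 3\Delta-d(x,F_i)\},$$
with $h_i=0$ if $F_i$ is empty. This function is $1$-Lipschitz and equals $3\Delta$ on $F_i$.

We claim that $h_i$ vanishes somewhere on every orbit. Otherwise, for some $x$, each of the six allocations $\sigma x$ is within distance $3\Delta$ of some $x_\sigma\in F_i$. Let $S$ be the set of items on which $\sigma x$ and $x_\sigma$ differ for at least one $\sigma$. Then $|S|\le k$, and $\sigma(x-S)=x_\sigma-S$ for every $\sigma$. By the definition of $F_i$, agent $i$ strictly gains from some swap at every point of the orbit of $x-S$. This is impossible at a point of that orbit where $u_i$ is largest.

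Now take $x$ from Lemma 7. Since $h_i$ vanishes somewhere on the orbit of $x$, we have $a_i=\min\{a_i,b_i\}\le\Delta$. Thus $h_i(x)\le2\Delta$, and $x\notin F_i$, for every $i$. ∎

## 7 Conclusion

We determined the optimal relaxation of envy-freeness under arbitrary externalities, up to a constant factor, for $n\le m\le(n!)^{1-\varepsilon}$. In this range, no procedure improves on the worst-case guarantee of a random allocation by more than a constant factor. This includes any procedure that first transforms the utilities into 1-D valuations.

Three questions remain open.

1. For fixed $n\ge3$, is $K(n,m)$ bounded as $m$ grows? Any such bound is at least $(n!)^{1/2-o(1)}$. Our upper bounds are $O(\log m)$ for three agents and $O(\sqrt m)$ for more.
2. How does the guarantee change when each term of a utility involves only a bounded number of bundles?
3. Our hard instances come from a probabilistic argument, and Theorem 4 is non-constructive. Do they have efficient counterparts?

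## Appendix

### A Proof of Lemma 5

K-theory is an established route to Borsuk–Ulam theorems; see, for example, [4]. We use Atiyah's Real K-theory $KR$ [1].

A *Real bundle* over a space with an involution is a complex vector bundle with an antilinear involution covering it. A *Real section* is a section that commutes with the involutions. We need three standard facts.

**(a) Euler classes** [1, §2; 2]. Let $X$ be compact and let $Y\subseteq X$ be closed and invariant. A Real section of a Real bundle $E$ with no zero on $Y$ defines, through its exterior algebra complex, a class in $KR(X,Y)$. This class is invariant under homotopies of such sections and multiplicative under direct sums. It vanishes if the section has no zero on $X$. For a line bundle $E$ and $Y=\emptyset$, it equals $1-E$.

**(b) The class $\eta^2$** [1, 2]. For spaces with trivial involution, $KR=KO$. Let $\mathbb D$ be the unit disc in $\mathbb R^2$, with trivial involution. The inclusion $\mathbb D\subset\mathbb C^2$ is a Real section of the trivial bundle. Its class is $\eta^2$, the square of the Möbius class. This is the nonzero element of $KO(\mathbb D,\partial\mathbb D)\cong\mathbb Z/2$.

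**(c) Projective space.** Let $X=\mathbb{CP}^{D-1}$ with complex conjugation, let $H$ be the hyperplane bundle, and put $\zeta=1-H$. Then
$$KR(X\times\mathbb D,\ X\times\partial\mathbb D)\ \cong\ \big(\mathbb F_2[\zeta]/(\zeta^D)\big)\cdot\eta^2.$$
This is the projective bundle theorem combined with (b). It follows from the periodicity theorem of [1, §2] by induction over the cells $\mathbb C^0,\dots,\mathbb C^{D-1}$ of $X$.

*Proof of Lemma 5.* The hypotheses say that $\phi_l$ is a Real section of $H^{j_l}$ over $X$. They also say that $\sqrt{-1}\,\psi$ is a Real section of the trivial bundle $\mathbb C^2$. For $\tau\in[0,1]$, consider the Real section
$$s_\tau(x,a)=\big(\tau\phi_1(x),\dots,\tau\phi_L(x),\ a+\tau\sqrt{-1}\,\psi(x)\big)$$
of $H^{j_1}\oplus\dots\oplus H^{j_L}\oplus\mathbb C^2$ over $X\times\mathbb D$. Its last component has real part $a$, so it never vanishes on $X\times\partial\mathbb D$. By (a), $s_0$ and $s_1$ have the same class.

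Suppose the given functions have no common zero. Then $s_1$ vanishes nowhere, so its class is zero.

By (a) and (b), the class of $s_0$ is
$$\eta^2\prod_{l=1}^L\big(1-(1-\zeta)^{j_l}\big).$$
Modulo $2$, we have $(1-\zeta)^j=(1+\zeta^{\nu(j)})^{j/\nu(j)}$, and $j/\nu(j)$ is odd. So the lowest term of $1-(1-\zeta)^j$ is $\zeta^{\nu(j)}$. The lowest term of the product therefore has degree $\sum_l\nu(j_l)<D$. By (c), the class of $s_0$ is nonzero, a contradiction. ∎
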